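\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{microtype}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\wt}{\operatorname{wt}}

\title{Paced Phragm\'en Guarantees Asymptotically $\frac{e}{e-1}$-Approximate\\ Core Stability for Submodular Utilities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We consider core stability for weighted voters with monotone submodular utilities and candidates with arbitrary costs.
Utilities are scaled so that no single candidate is worth more than $1$ to any voter.
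We introduce paced Phragm\'en, a deterministic rule that ranks the candidates in polynomial time using value queries.
Let $W$ be the longest prefix of its ranking that fits a given budget.
For every $\lambda\ge1$ and every nonempty alternative $T$, we prove that the voters with
\[
  (1-e^{-\lambda})\,u_i(T)\ \ge\ u_i(W)+3\sqrt{u_i(W)}+3
\]
have less than $\lambda$ times the weight needed to pay for $T$.
At $\lambda=1$, this approximates the core within a utility factor of $\frac{e}{e-1}\approx1.582$, up to a lower-order additive term.
The best earlier factor known to us is $2$.
The factor $1/(1-e^{-\lambda})$ is optimal for every $\lambda\ge1$: unless $\mathrm P=\mathrm{NP}$, no polynomial-time rule achieves a smaller one, whatever additive constant is allowed.
For matroid rank utilities and $k$ seats, another setting of the rule is $(1+o(1))\ln k$-stable with no relaxation of utilities, and this is optimal in the same sense.
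Finally, a separate two-phase algorithm excludes affordable deviations with $u_i(T)\ge1.9\,(u_i(W)+1)$, which improves on $2\,(u_i(W)+1)$ at every utility level.
\end{abstract}

\section{Introduction}

In committee elections and participatory budgeting, voters choose a set of candidates subject to a common budget.
An outcome is in the core if no group can use its share of the budget to buy an alternative that all its members prefer~\cite{aziz2017,fain2018}.
For approval preferences, Becker, Greger, and Peters~\cite{becker2026} showed that a core committee exists and can be found in polynomial time.
Lin and Wang~\cite{lin2026} showed that the much simpler sequential Phragm\'en rule is $2$-stable, meaning that every objecting group has less than twice the required size.
They asked for simple rules with good guarantees beyond approval preferences, and noted that Phragm\'en's rule would first have to be generalized.

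A standard broader model is that of monotone submodular utilities, in which candidates may be substitutes.
Two parks may serve the same neighborhood, or two representatives may cover the same topic.
Here the core can be empty, and the usual relaxation asks each objecting voter to improve her utility by a given factor and an additive amount.
Munagala, Shen, Wang, and Wang~\cite{munagala2022} obtained the factor $67.37$ in polynomial time for arbitrary costs, where each voter may first add one candidate to the outcome.
Mavrov, Munagala, and Shen~\cite{mavrov2023} used local search to obtain the threshold $2\,(u_i(W)+1)$ for unit costs, with utilities scaled so that each candidate is worth at most $1$.
With one voter and unit costs, the problem is submodular maximization, for which the best polynomial-time factor is $\frac{e}{e-1}$~\cite{nemhauser1978,feige1998}.
This leaves open whether protecting all groups at once requires a larger factor than serving a single voter.

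We prove that it does not, up to a lower-order additive term.
Our rule, \emph{paced Phragm\'en}, changes one feature of the classical rule.
A voter offers a candidate only part of her balance, in proportion to its marginal utility.
With utilities scaled as above, we obtain the following results.
\begin{itemize}
\item For arbitrary costs and voter weights, no group can afford an alternative that gives each member utility at least $\frac{e}{e-1}\bigl(u_i(W)+3\sqrt{u_i(W)}+3\bigr)$.
If the group must be $\lambda$ times larger, the factor falls to $1/(1-e^{-\lambda})$.
One ranking gives these guarantees for all $\lambda\ge1$ and all budgets (Theorem~\ref{thm:main}).
\item For matroid rank utilities and $k$ seats, the rule with a different pacing function is $(\ln k+2\sqrt{\ln k}+2)$-stable in the sense of Lin and Wang, with no relaxation of utilities (Theorem~\ref{thm:rank}).
\item Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm improves the leading constant in either result.
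This holds already for rank functions of partition matroids, for which the one-voter problem is trivial (Theorem~\ref{thm:tightness}).
\end{itemize}
The first bound is smaller than $2\,(u_i(W)+1)$ only when utilities are large.
We therefore also give a two-phase algorithm, based on the same idea, with threshold $1.9\,(u_i(W)+1)$ for arbitrary costs (Theorem~\ref{thm:two-phase}).

\paragraph{Our Technique.}
Voters earn money at a constant rate, and a candidate is bought when the offers for it reach its cost.
The offers for an alternative $T$ thus never exceed the cost of $T$.
Following Lin and Wang~\cite{lin2026}, we integrate this constraint over time and apply Cauchy--Schwarz.
We combine this with the inequality behind the greedy algorithm~\cite{nemhauser1978}: when a voter's utility is $x$, the marginal utilities of the candidates in $T$ sum to at least $u_i(T)-x$.
An analysis of a local optimum uses this inequality at the final value of $x$, where it is weakest.
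Our integral uses it along the entire run, separately for each voter, and produces the term $\int dx/(u_i(T)-x)$ that leads to $1-e^{-\lambda}$.

Pacing removes the factor $2$ that Lin and Wang show is inherent in the classical rule.
If a voter empties her account at every purchase, her average balance between purchases is only half of the amount she then pays.
If she pays a small fraction, her balance changes little at each purchase, and this loss nearly disappears.
The drawback is that she ends with unspent money.
Balancing the two effects gives the square-root term.

\paragraph{Additional Related Work.}
Janson~\cite{janson2016} and Brill et al.~\cite{brill2024} describe Phragm\'en's rules and their properties.
Peters and Skowron~\cite{peters2020} use the formulation with voters earning money that we adopt.
They also show that Proportional Approval Voting approximates the core within a utility factor of $2$, and that this is tight for that rule even with approval preferences.
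Fain, Munagala, and Shah~\cite{fain2018} studied combined multiplicative and additive relaxations for additive utilities, and Skowron~\cite{skowron2026} proved that the core up to one project is nonempty for such utilities.

For arbitrary monotone preferences, Jiang, Munagala, and Wang~\cite{jiang2020} proved that $32$-stable committees exist.
Song and Nguyen improved the constant to $6.24$ (see~\cite{lin2026}).
By Theorem~\ref{thm:tightness}, no constant can be achieved in polynomial time even for matroid rank utilities, unless $\mathrm P=\mathrm{NP}$.

\section{Model}\label{sec:model}

There is a set $\mathcal C$ of $m$ candidates and a finite nonempty set $\mathcal N$ of voters.
Voter $i$ has weight $w_i>0$, and we put $\wt(S)=\sum_{i\in S}w_i$ and $n=\wt(\mathcal N)$.
Candidate $c$ has cost $s(c)>0$, and $s(X)=\sum_{c\in X}s(c)$.
Given a budget $b>0$, a set $W\subseteq\mathcal C$ is \emph{feasible} if $s(W)\le b$.
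A \emph{committee election} has unit costs and an integer budget $b=k\le m$.

Voter $i$ has a utility function $u_i$ on subsets of $\mathcal C$, with $u_i(\varnothing)=0$.
Write $u_i(X\mid Y)=u_i(X\cup Y)-u_i(Y)$, and abbreviate $\{c\}$ to $c$.
Throughout, utilities are monotone, submodular, and \emph{normalized}, meaning that
\[
  0\le u_i(c\mid Y)\le u_i(c\mid X)\le1
  \qquad(X\subseteq Y\subseteq\mathcal C,\ c\in\mathcal C).
\]
Normalization only fixes the unit in which additive terms are measured, since each voter's utility can be divided by the value of her best single candidate.
Monotonicity and submodularity imply
\begin{equation}\label{eq:submodular}
  \sum_{c\in T}u_i(c\mid X)\ge u_i(T)-u_i(X)
  \qquad(T,X\subseteq\mathcal C).
\end{equation}
The integer-valued normalized utilities are exactly the \emph{matroid rank functions}.
They include the approval utilities $u_i(X)=|A_i\cap X|$.
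In statements about running time, all numbers are rational, and utilities are given by value oracles whose answers have polynomial length.

\begin{definition}[Approximate Stability]\label{def:stability}
Let $\lambda,\beta\ge1$ and $\alpha\ge0$.
A feasible set $W$ is \emph{$(\lambda,\beta,\alpha)$-stable} if every nonempty $T\subseteq\mathcal C$ satisfies
\[
  \wt\bigl(\{i\in\mathcal N:u_i(T)>\beta u_i(W)+\alpha\}\bigr)<\lambda\,\frac{n\,s(T)}{b}.
\]
It is \emph{$\lambda$-stable} if it is $(\lambda,1,0)$-stable.
The \emph{core} consists of the $1$-stable sets.
\end{definition}

For $\lambda<2$, some additive term is necessary.
Jiang, Munagala, and Wang~\cite{jiang2020} give elections with no $\lambda$-stable committee in which each voter cares only about her favorite winner.
Such preferences are represented by submodular utilities in which every strict improvement exceeds any prescribed factor $\beta$.
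We write
\[
  \beta_\lambda=\frac{1}{1-e^{-\lambda}},
  \qquad\text{so that}\qquad
  \beta_1=\frac{e}{e-1}.
\]

\section{Paced Phragm\'en}\label{sec:rule}

The rule is specified by a nondecreasing \emph{pacing function} $D:[0,\infty)\to[1,\infty)$.
Voter $i$ holds a balance $z_i$ per unit of weight, which starts at zero and grows at rate one.
When the selected set is $X$, she offers candidate $c$ the fraction
\[
  f_i(c,X)=\frac{u_i(c\mid X)}{D(u_i(X))}\in[0,1]
\]
of her money.
A candidate is bought as soon as its offers add up to its cost, and each voter then pays what she offered.
The \emph{waiting time} of $c$ is therefore
\begin{equation}\label{eq:waiting}
  \theta(c)=\frac{s(c)-\sum_iw_iz_if_i(c,X)}{\sum_iw_if_i(c,X)},
\end{equation}
with $\theta(c)=\infty$ if the denominator is zero.

\begin{algorithm}[H]
\caption{Paced Phragm\'en}\label{alg:paced}
\begin{algorithmic}[1]
\REQUIRE Costs, weights, utilities, and a pacing function $D$.
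\ENSURE A ranking of $\mathcal C$.
\STATE Start with the empty ranking, $X\leftarrow\varnothing$, and $z_i\leftarrow0$ for all $i$.
\WHILE{some candidate has finite waiting time~\eqref{eq:waiting}}
  \STATE Let $c$ be any candidate of minimum waiting time $\theta$.
  \STATE $z_i\leftarrow(z_i+\theta)\bigl(1-f_i(c,X)\bigr)$ for all $i$.
  \STATE Append $c$ to the ranking and set $X\leftarrow X\cup\{c\}$.
\ENDWHILE
\STATE Append the remaining candidates in any order and \textbf{return} the ranking.
\end{algorithmic}
\end{algorithm}

The \emph{outcome} for budget $b$ is the longest prefix of the ranking with cost at most $b$.
Raising the budget never removes a winner, and in a committee election the outcome has exactly $k$ members.
For approval utilities, unit costs, and $D\equiv1$, the rule is sequential Phragm\'en.

Let $W_t$ be the set bought up to and including time $t$, and let $z_i(t)$ be the balance after these purchases.
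Balances keep growing after the last purchase.
The candidates appended in the final line are not regarded as bought.

\begin{lemma}\label{lem:invariants}
All waiting times are nonnegative.
For every $t\ge0$, we have $0\le z_i(t)\le t$ and $s(W_t)\le nt$, and
\begin{equation}\label{eq:offers}
  \sum_{i\in\mathcal N}w_iz_i(t)f_i(c,W_t)\le s(c)
  \qquad(c\in\mathcal C).
\end{equation}
\end{lemma}

\begin{proof}
Inequality~\eqref{eq:offers} holds at the start, and time advances only until it becomes tight for some candidate.
A purchase increases no balance.
It also increases no fraction $f_i(c,X)$, because marginal utilities do not rise and $D(u_i(X))$ does not fall.
Hence~\eqref{eq:offers} holds after every purchase, and waiting times are nonnegative.
Balances remain nonnegative because $f_i\le1$.
Each candidate is paid exactly its cost, and the total income by time $t$ is $nt$.
\end{proof}

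The rule uses $O(|\mathcal N|m^2)$ value queries.
Both pacing functions below take half-integer values.
Each round thus applies to the balance vector an affine map whose coefficients are rationals of polynomial length.
There are at most $m$ rounds, so the rule can be run exactly in polynomial time.

\begin{theorem}\label{thm:main}
Let utilities be normalized, monotone, and submodular, and let $D(x)=\frac12\bigl(1+\lceil\sqrt{x+1}\,\rceil\bigr)$.
For any tie-breaking and any budget $b$, let $W$ be the outcome of paced Phragm\'en.
Then, for every $\lambda\ge1$ and every nonempty $T\subseteq\mathcal C$,
\[
  \wt\Bigl(\Bigl\{i\in\mathcal N:(1-e^{-\lambda})\,u_i(T)\ge u_i(W)+3\sqrt{u_i(W)}+3\Bigr\}\Bigr)
  <\lambda\,\frac{n\,s(T)}{b}.
\]
\end{theorem}

\begin{theorem}\label{thm:rank}
Consider a committee election with matroid rank utilities, and let $h=\max\{1,\lceil\sqrt{\ln k}\,\rceil\}$.
For any tie-breaking, paced Phragm\'en with $D\equiv\frac{1+h}{2}$ returns a $(\ln k+2\sqrt{\ln k}+2)$-stable committee.
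\end{theorem}

\section{The Stability Guarantees}\label{sec:proof}

Fix a run with an arbitrary pacing function, and put $L=b/n$.
By Lemma~\ref{lem:invariants}, $W_L$ is a feasible prefix, so $W_L\subseteq W$.
We only use the run up to time $L$.
We first show that a voter who values $T$ far above $W_L$ offers a large amount for $T$ on average over $[0,L]$.
Summing over voters then bounds the weight of an objecting group.

Fix a nonempty set $T$ and a voter $i$ with $u_i(T)>u_i(W_L)$.
Suppressing the index $i$, write
\[
  U=u_i(T),\qquad u=u_i(W_L),\qquad R=U-u>0.
\]
Suppose that $r$ purchases up to time $L$ increase her utility, and let
\[
  0=x_0<x_1<\cdots<x_r=u
\]
be her successive utility levels.
Put $g_j=x_j-x_{j-1}\in(0,1]$ and $D_j=D(x_j)$, and define
\begin{equation}\label{eq:gamma}
  \Gamma_i=\frac{2D_r}{R}+\sum_{j=1}^r\frac{g_j}{U-x_{j-1}}\left(1+\frac{1}{2D_{j-1}-1}\right).
\end{equation}
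The main part of this quantity satisfies
\begin{equation}\label{eq:log}
  \sum_{j=1}^r\frac{g_j}{U-x_{j-1}}\le\int_0^u\frac{dx}{U-x}=\ln\frac UR.
\end{equation}

\begin{lemma}\label{lem:area}
Every voter $i$ with $u_i(T)>u_i(W_L)$ satisfies
\[
  \int_0^Lz_i(t)\sum_{c\in T}f_i(c,W_t)\,dt\ge\frac{L^2}{\Gamma_i}.
\]
\end{lemma}

\begin{proof}
Denote the integral by $I$.
For $1\le j\le r$, let $y_j$ be the voter's balance just before her $j$th increase in utility, and let
\[
  p_j=\frac{y_jg_j}{D_{j-1}}
\]
be her payment per unit of weight.
Let $y_{r+1}=z_i(L)$ and $y_0=p_0=0$.
She pays nothing for purchases that leave her utility unchanged, so
\begin{equation}\label{eq:income}
  y_{r+1}+\sum_{j=1}^rp_j=L.
\end{equation}

Set $\varphi_j=(U-x_j)/D_j$.
These numbers are positive and nonincreasing in $j$.
While her utility is $x_{j-1}$, inequality~\eqref{eq:submodular} gives $\sum_{c\in T}f_i(c,W_t)\ge\varphi_{j-1}$.
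During this period, which may have length zero, her balance rises at rate one from $y_{j-1}-p_{j-1}$ to $y_j$.
Therefore
\begin{align*}
  I&\ge\frac12\sum_{j=1}^{r+1}\varphi_{j-1}\bigl(y_j^2-(y_{j-1}-p_{j-1})^2\bigr)\\
   &=\frac12\varphi_ry_{r+1}^2+\frac12\sum_{j=1}^r\bigl(\varphi_{j-1}y_j^2-\varphi_j(y_j-p_j)^2\bigr)\\
   &\ge\frac12\varphi_ry_{r+1}^2+\sum_{j=1}^r\varphi_{j-1}\,p_j\Bigl(y_j-\frac{p_j}{2}\Bigr).
\end{align*}
Substituting $y_j=p_jD_{j-1}/g_j$ and using $g_j\le1$ yields
\[
  I\ge\frac{R}{2D_r}\,y_{r+1}^2+\sum_{j=1}^r\frac{U-x_{j-1}}{g_j}\left(1-\frac{1}{2D_{j-1}}\right)p_j^2.
\]
The coefficients of the squares are positive, and their reciprocals sum to $\Gamma_i$.
Cauchy--Schwarz and~\eqref{eq:income} now give $I\,\Gamma_i\ge L^2$.
\end{proof}

\begin{lemma}\label{lem:group}
If every voter in $S\subseteq\mathcal N$ satisfies $u_i(T)>u_i(W_L)$ and $\Gamma_i\le\lambda$, then $\wt(S)<\lambda\,n\,s(T)/b$.
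\end{lemma}

\begin{proof}
Summing~\eqref{eq:offers} over $c\in T$ gives
\[
  \sum_{i\in S}w_iz_i(t)\sum_{c\in T}f_i(c,W_t)\le s(T)\qquad(0\le t\le L).
\]
The left-hand side is at most $n|T|t$, so the inequality is strict for all small $t$.
Integrating and applying Lemma~\ref{lem:area}, we obtain $\wt(S)L^2/\lambda<L\,s(T)$.
The claim follows from $L=b/n$.
\end{proof}

It remains to estimate $\Gamma_i$ for the two pacing functions.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $i$ be a voter in the set described in the theorem.
Since $W_L\subseteq W$, she satisfies $(1-e^{-\lambda})U\ge u+3\sqrt u+3$, or equivalently
\begin{equation}\label{eq:residual}
  R\ge e^{-\lambda}U+3\sqrt u+3.
\end{equation}
In particular, $R>0$.

The pacing function satisfies $2D_r\le2+\sqrt{u+1}\le3+\sqrt u$.
It also satisfies $2D_{j-1}-1\ge\sqrt{x_{j-1}+1}\ge\sqrt x$ for every $x\in[x_{j-1},x_j]$.
Hence
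\[
  \sum_{j=1}^r\frac{g_j}{(U-x_{j-1})(2D_{j-1}-1)}\le\frac1R\int_0^u\frac{dx}{\sqrt x}=\frac{2\sqrt u}{R}.
\]
Together with~\eqref{eq:log} and~\eqref{eq:residual}, this gives
\[
  \Gamma_i\le\ln\frac UR+\frac{3\sqrt u+3}{R}\le\ln\frac UR+1-\frac{e^{-\lambda}U}{R}.
\]
With $\xi=e^{-\lambda}U/R$, the right-hand side equals $\lambda+\ln\xi+1-\xi$, which is at most $\lambda$.
Lemma~\ref{lem:group} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rank}]
If $|T|>k$, the required bound exceeds $n$, so assume $|T|\le k$.
Let $i$ satisfy $u_i(T)>u_i(W)$.
Then $U\le k$, and $R\ge1$ because utilities are integers.
By~\eqref{eq:gamma} and~\eqref{eq:log},
\[
  \Gamma_i\le1+h+\Bigl(1+\frac1h\Bigr)\ln k\le\ln k+2\sqrt{\ln k}+2.
\]
Apply Lemma~\ref{lem:group}.
\end{proof}

We record two other forms of Theorem~\ref{thm:main}.
The first has a constant additive term.

\begin{corollary}\label{cor:additive}
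The outcome in Theorem~\ref{thm:main} is $\bigl(\lambda,(1+\varepsilon)\beta_\lambda,9/\varepsilon\bigr)$-stable, simultaneously for all $\lambda\ge1$ and $0<\varepsilon\le1$.
\end{corollary}

\begin{proof}
We have $3\sqrt u\le\varepsilon u+\frac{9}{4\varepsilon}$.
Since $\beta_\lambda<1.6$, we also have $\beta_\lambda\bigl(3+\frac{9}{4\varepsilon}\bigr)\le9/\varepsilon$.
\end{proof}

The second form does not depend on how utilities are scaled.
It is the relaxation of Munagala et al.~\cite{munagala2022}, with $O(1/\varepsilon)$ added candidates in place of one.

\begin{corollary}\label{cor:added}
Let $0<\varepsilon\le1$ and $\ell=\lceil16/\varepsilon\rceil$.
For monotone submodular utilities, one can compute in polynomial time a feasible $W$ such that every nonempty $T$ satisfies
\[
  \wt\Bigl(\Bigl\{i:u_i(T)>(1+\varepsilon)\tfrac{e}{e-1}\max_{|Q|\le\ell}u_i(W\cup Q)\Bigr\}\Bigr)<\frac{n\,s(T)}{b}.
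\]
\end{corollary}

\begin{proof}
For each voter $i$, form $G_i$ by adding a candidate of largest marginal utility $\ell$ times, stopping early if all candidates are used.
Put $\sigma_i=u_i(G_i)$.
By submodularity, $u_i(c\mid G_i)\le\sigma_i/\ell$ for every $c$.
If $\sigma_i=0$, the voter never objects, and we set $v_i\equiv0$.
Otherwise set $v_i(X)=\frac{\ell}{\sigma_i}u_i(X\mid G_i)$, which is normalized, monotone, and submodular.

Let $W$ be the outcome of Theorem~\ref{thm:main} for the utilities $v_i$, and let $\beta=(1+\varepsilon)\beta_1$.
If $u_i(T)>\beta u_i(W\cup G_i)$, then
\[
  v_i(T)\ge\frac{\ell}{\sigma_i}\bigl(u_i(T)-\sigma_i\bigr)>\beta v_i(W)+(\beta-1)\ell\ge\beta v_i(W)+\frac9\varepsilon,
\]
where we used $\beta-1>0.58$.
Now apply Corollary~\ref{cor:additive} with $\lambda=1$.
\end{proof}

\section{A Factor Below 2 at Every Utility Level}\label{sec:two-phase}

Averaging the offers at just two moments is enough to improve on the threshold $2\,(u_i(W)+1)$.
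The algorithm in this section spends the budget in two phases.
Unlike paced Phragm\'en, it depends on $b$.

\begin{theorem}\label{thm:two-phase}
For normalized monotone submodular utilities and arbitrary costs, one can compute in polynomial time a feasible $W$ such that every nonempty $T$ satisfies
\[
  \wt\bigl(\{i:u_i(T)\ge1.9\,(u_i(W)+1)\}\bigr)<\frac{n\,s(T)}{b}.
\]
\end{theorem}

Each phase is a local search of the kind used in~\cite{aziz2018,fain2018,mavrov2023}.
Put $\delta=10^{-3}$, and call a candidate \emph{cheap} if its cost is at most $s_0=\delta b/m$.
Define $\rho(v)=\min\{1,\frac{2v}{v+1}\}$.

\begin{lemma}\label{lem:phase}
Let the $v_i$ be normalized monotone submodular utilities under which every cheap candidate has value zero.
Let $B_i\ge0$ satisfy $\sum_iB_i\le b$.
One can compute in polynomial time a set $X$ such that
\begin{align}
  (1-\delta)\,s(X)&\le\sum_iB_i\,\rho(v_i(X)),\label{eq:phase-cost}\\
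  \sum_iB_i\,\frac{v_i(c\mid X)}{v_i(X)+1}&\le(1+\delta)\,s(c)\qquad(c\in\mathcal C).\label{eq:phase-offers}
\end{align}
\end{lemma}

\begin{proof}
For real $v\ge0$, let $H(v)=\sum_{j\ge1}\bigl(\frac1j-\frac1{j+v}\bigr)$.
This function is increasing and concave, with $H(0)=0$ and $H(v+1)-H(v)=\frac1{v+1}$.
For sets $X$ containing no cheap candidate, define
\[
  \Phi(X)=\sum_iB_iH(v_i(X))-s(X).
\]
Truncating the series after polynomially many terms evaluates $\Phi$ to within $\delta s_0/8$.
Starting from $\varnothing$, add or remove one candidate whenever the estimated gain is at least $\delta s_0/2$.
Each move gains at least $\delta s_0/4$, and $\Phi\le bH(m)$, so there are polynomially many moves.
At termination, no move involving a candidate $c$ gains more than $\delta s_0\le\delta s(c)$.

By concavity, $H(v+\mu)-H(v)\ge\frac{\mu}{v+1}$ for $0\le\mu\le1$.
This proves~\eqref{eq:phase-offers} for every candidate that could be added.
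For the other candidates, its left-hand side is zero.

For~\eqref{eq:phase-cost}, fix a voter, and write $v=v_i(X)$ and $\mu_c=v_i(c\mid X\setminus\{c\})$ for $c\in X$.
Submodularity gives $\sum_{c\in X}\mu_c\le v$.
The function $\mu\mapsto H(v)-H(v-\mu)$ is convex and vanishes at zero.
Its value at $\mu_c$ is therefore at most $\mu_c/v$ if $v\ge1$, and at most $\mu_cH(v)/v$ if $0<v<1$.
In the latter case,
\[
  H(v)=\frac{v}{v+1}\sum_{j\ge1}\frac{1+v}{j(j+v)}\le\frac{v}{v+1}\sum_{j\ge1}\frac{2}{j(j+1)}=\frac{2v}{v+1}.
\]
Thus $\sum_{c\in X}\bigl(H(v)-H(v-\mu_c)\bigr)\le\rho(v)$, which is also true for $v=0$.
By the termination condition, removing any $c\in X$ lowers $\sum_iB_iH(v_i(X))$ by at least $(1-\delta)s(c)$.
Summing over $c\in X$ proves~\eqref{eq:phase-cost}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two-phase}]
Let $X_0$ be the set of cheap candidates, and put $B=(1-\delta)^2b/(2n)$.
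Obtain $X_1$ from Lemma~\ref{lem:phase} with utilities $u_i(\cdot\mid X_0)$ and budgets $w_iB$.
Set
\[
  x_i=1+u_i(X_1\mid X_0),\qquad a_i=2-\rho(x_i-1)=\max\{1,2/x_i\}.
\]
Then obtain $X_2$ from the lemma with utilities $u_i(\cdot\mid X_0\cup X_1)$ and budgets $a_iw_iB$.
Let $W=X_0\cup X_1\cup X_2$.
Adding the two instances of~\eqref{eq:phase-cost} gives $(1-\delta)\bigl(s(X_1)+s(X_2)\bigr)\le2nB$.
Since $s(X_0)\le\delta b$, the set $W$ is feasible.

Let $S$ be the set of voters in the theorem, and fix $i\in S$.
Write $x=x_i$, $a=a_i$, and $y=1+u_i(X_2\mid X_0\cup X_1)$.
Then $u_i(T)-u_i(X_0)\ge1.9\,(x+y-1)$.
By~\eqref{eq:submodular} and the AM--GM inequality,
\begin{align*}
  \sum_{c\in T}\left(\frac{u_i(c\mid X_0\cup X_1)}{x}+a\,\frac{u_i(c\mid W)}{y}\right)
  &\ge\frac{0.9x+1.9y-0.9}{x}+a\,\frac{0.9x+0.9y+0.1}{y}\\
  &\ge0.9\Bigl(1+a-\frac1x\Bigr)+2\sqrt{1.9\,a\Bigl(0.9+\frac{0.1}{x}\Bigr)}.
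\end{align*}
Put $\xi=1/x$.
For $\xi\le\frac12$, the last expression is $1.8-0.9\xi+2\sqrt{1.71+0.19\xi}$, which is decreasing in $\xi$.
For $\xi\ge\frac12$, it is $0.9(1+\xi)+2\sqrt{3.8\xi(0.9+0.1\xi)}$, which is increasing.
Its minimum is therefore $1.35+2\sqrt{1.805}>4.03$.

Summing both instances of~\eqref{eq:phase-offers} over $c\in T$ now gives $4.03\,B\wt(S)\le2(1+\delta)s(T)$.
Consequently,
\[
  \wt(S)\le\frac{4(1+\delta)}{4.03\,(1-\delta)^2}\cdot\frac{n\,s(T)}{b}<\frac{n\,s(T)}{b}.\qedhere
\]
\end{proof}

\section{Tightness}\label{sec:tightness}

Our lower bounds use a restricted class of utilities.
A \emph{topic election} is a committee election with unit voter weights in which the candidates are partitioned into topics.
Each voter has an approval set, and her utility is the number of topics in which she approves at least one winner.
These utilities are rank functions of partition matroids.
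Call the election \emph{satisfiable} if some feasible committee gives every voter an approved winner in every topic.
Such a committee is in the exact core.

\begin{theorem}\label{thm:tightness}
Unless $\mathrm P=\mathrm{NP}$, neither of the following can be computed in polynomial time for all satisfiable topic elections.
\begin{enumerate}
\item[(a)] A $(\lambda,\beta,\alpha)$-stable committee, for any fixed $\lambda\ge1$, $1\le\beta<\beta_\lambda$, and $\alpha\ge0$.
\item[(b)] A $((1-\varepsilon)\ln k)$-stable committee for all sufficiently large $k$, for any fixed $0<\varepsilon<1$.
\end{enumerate}
\end{theorem}

Part~(a) also excludes additive terms of order $\sqrt{u_i(W)}$, since these can be absorbed by a small increase in $\beta$ and a larger $\alpha$.

We use the following theorem of Dinur and Steurer~\cite{dinur2014}, which strengthens a result of Feige~\cite{feige1998}.
For every fixed $\varepsilon>0$, it is NP-hard to approximate the minimum size of a set cover of an $N$-element universe within $(1-\varepsilon)\ln N$.
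Instances with bounded $N$ can be solved exactly, so the same holds for the ratio $(1-\varepsilon)\ln N+O(1)$.
The iteration in part~(a) is the standard way to pass from partial covers to complete covers~\cite{feige1998}.

\begin{proof}
Let $\mathcal F$ be a set system on an $N$-element universe, with minimum cover size $\kappa$.
We may assume that $\kappa$ is known, by trying every value with a polynomial time limit and keeping the smallest cover found.

\emph{The election.}
Let $E$ be a nonempty subset of the universe, let $d\ge1$ be an integer, and let $0<\delta\le\frac12$.
Choose the least prime $q\ge\max\{d,|E|/\delta\}$.
Fix a map $\pi:\mathbb F_q\to E$ under which each element has at least $\lfloor q/|E|\rfloor\ge(1-\delta)q/|E|$ preimages.
There are $d$ topics $j=0,\ldots,d-1$, and topic $j$ has a candidate $(j,F)$ for each $F\in\mathcal F$.
There is a voter for each pair $(a,a')\in\mathbb F_q^2$, and she approves $(j,F)$ exactly when $\pi(a+ja')\in F$.
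We will choose $k\ge d\kappa$, adding unapproved candidates if there are fewer than $k$ candidates.

Taking a minimum cover in every topic gives a set $T$ of size $d\kappa$ with $u_i(T)=d$ for every voter.
The election is therefore satisfiable.
For a committee $W$, let $\mathcal F_j$ be the family of sets selected in topic $j$, and let $y_j$ be the fraction of $E$ that it leaves uncovered.
For a uniformly random voter $i$, the values $a+ja'$ are uniform and pairwise independent.
Hence $Y=d-u_i(W)$ is a sum of $d$ pairwise independent indicators, and
\begin{equation}\label{eq:moments}
  \mathbb E[Y]\ge(1-\delta)\sum_jy_j,
  \qquad
  \operatorname{Var}(Y)\le\mathbb E[Y]\le d.
\end{equation}

\emph{Part (a).}
Since $\beta<\beta_\lambda$, we have $1-1/\beta<e^{-\lambda}$.
Fix $\delta$ small enough that
\[
  \eta:=\exp\Bigl(-\frac{\lambda}{1-\delta}-\delta\Bigr)-\frac{1-1/\beta+\delta}{1-\delta}>0.
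\]
Fix a constant $d\ge1/\delta$ with $\alpha/d+1/\sqrt{\delta d}\le\delta$, and let $k=\lceil\lambda d\kappa/(1-\delta)\rceil$.

Suppose that $W$ is $(\lambda,\beta,\alpha)$-stable.
Since $\lambda|T|/k\le1-\delta$, more than a $\delta$ fraction of the voters have $Y\le d-(d-\alpha)/\beta$.
Chebyshev's inequality and~\eqref{eq:moments} then imply
\[
  \mathbb E[Y]\le d-\frac{d-\alpha}{\beta}+\sqrt{\frac d\delta}\le d\Bigl(1-\frac1\beta+\delta\Bigr).
\]
Put $x_j=|\mathcal F_j|/\kappa$.
The average of the $x_j$ is at most $\frac{\lambda}{1-\delta}+\delta$.
By convexity of the exponential and~\eqref{eq:moments}, the average of $e^{-x_j}-y_j$ is at least $\eta$.
Choose a topic $j$ with $y_j\le e^{-x_j}-\eta$, and put $M=\ln(1/\eta)>0$.
Then $x_j\le M$, and
\[
  y_j\le e^{-x_j}(1-\eta)\le e^{-x_j-\eta}\le e^{-(1+\eta/M)x_j}.
\]

Start with $E$ equal to the whole universe.
Compute such a family $\mathcal F_j$, add it to the cover, delete the covered elements from $E$, and repeat.
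Each round covers at least one element, because $y_j<1$.
At least one element remains before the last round, so the values $x_j$ chosen in the earlier rounds sum to at most $\ln N/(1+\eta/M)$.
The resulting cover has size at most
\[
  \kappa\left(\frac{\ln N}{1+\eta/M}+M\right).
\]
A polynomial-time algorithm for~(a) would therefore imply $\mathrm P=\mathrm{NP}$.

\emph{Part (b).}
Let $\delta=\varepsilon/4$.
The greedy set cover algorithm leaves at most $\kappa$ elements uncovered after $\lceil\kappa\ln(N/\kappa)\rceil$ steps.
If $\kappa>N^{\delta/2}$, it thus has ratio at most $(1-\delta/2)\ln N+2$.
Assume from now on that $\kappa\le N^{\delta/2}$.

Use the whole universe as $E$, and set
\[
  d=\lceil2N/\delta^2\rceil,
  \qquad
  k=\lceil(1-2\delta)\,d\kappa\ln(d\kappa)\rceil.
\]
As $N$ grows, $\ln k/\ln(d\kappa)$ tends to $1$.
For large $N$, we therefore have $k\ge d\kappa$ and $(1-4\delta)(\ln k)\,|T|/k\le1-\delta$.
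If $W$ is $((1-\varepsilon)\ln k)$-stable, it follows that $\Pr[Y=0]>\delta$.
When $\mathbb E[Y]>0$, Chebyshev's inequality and~\eqref{eq:moments} give $\Pr[Y=0]\le1/\mathbb E[Y]$.
Hence $\mathbb E[Y]<1/\delta$.

Every topic for which $\mathcal F_j$ is not a cover has $y_j\ge1/N$.
By~\eqref{eq:moments}, there are fewer than $2N/\delta\le\delta d$ such topics.
One of the remaining topics provides a cover of size at most
\[
  \frac{k}{(1-\delta)d}\le(1-\delta)\,\kappa\ln(d\kappa)+1\le\kappa\Bigl(\bigl(1-\tfrac\delta2\bigr)\ln N+O(1)\Bigr).
\]
A polynomial-time algorithm for~(b) would again imply $\mathrm P=\mathrm{NP}$.
\end{proof}

\section{Discussion and open questions}\label{sec:discussion}

Corollary~\ref{cor:additive} and Theorem~\ref{thm:tightness} identify $1/(1-e^{-\lambda})$ as the polynomial-time threshold for normalized monotone submodular utilities.
Every larger utility factor is achievable with a constant additive term, and no smaller one is unless $\mathrm P=\mathrm{NP}$.
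The upper bound comes from a sequential rule that never revises a decision and does not know the budget.

Two questions about the additive term remain.
We do not know whether the factor $\frac{e}{e-1}$ itself is achievable with a constant additive term.
For thresholds of the form $\gamma\,(u_i(W)+1)$, our results place the best polynomial-time value of $\gamma$ between $\frac{e}{e-1}$ and $1.9$, assuming $\mathrm P\ne\mathrm{NP}$.
Our lower bounds are computational, so outcomes with a smaller factor may always exist.
Finally, our guarantees rely on~\eqref{eq:submodular}, and they do not cover monotone preferences with complementary candidates.

\end{document}
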